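# How many regressors is a visualizable tree worth in the normal linear model?

Claude

*Autonomous unpublished manuscript*

A regression tree with one or two regressors in each leaf can be displayed in a few graphs, yet its splits may draw on many correlated predictors. We ask how many terms an ordinary linear model needs in order to predict as well. Suppose that the predictors are jointly normal and the regression function is linear. We prove that, for any axis-parallel tree with $K$ leaves and at most $r$ regressors per leaf, some linear model with $r+O(\log K\,(\log\log K)^8)$ predictors has an excess mean squared error at most $1+\delta$ times that of the tree. The implied constant depends only on $\delta$, and not on the number of predictors, their correlations, or the depth of the tree. Examples show that order $\log K$ can be necessary, and that without normality the number of predictors needed can be of order $K$.

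**Keywords:** Best subset regression, collinearity, regression tree, stochastic localization

## 1. Introduction

Tukey (1977) held that "the greatest value of a picture is when it forces us to notice what we never expected to see". The regression trees of Kim *et al.* (2007) are made of pictures. Each leaf has at most two regressors, so that its fitted function can be plotted, and the effort of reading a tree is measured by its number of leaves. The trees are offered as an alternative to multiple linear regression, whose coefficients are hard to interpret when the predictors are many and correlated.

There is an older remedy for a long regression equation, which is to drop predictors. What is the rate of exchange between the two remedies? Can a tree with a modest number of leaves exploit collinearity to summarize a regression that no short equation can summarize?

We study this question where it is cleanest. Let $X=(X_1,\dots,X_d)$ be normal and let the regression function $g$ be linear. Consider a partition of $\mathbb R^d$ into $K$ hyper-rectangles, called leaves, with probabilities $p_t$ and entropy
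$$H=-\sum_t p_t\log p_t\le\log K.$$
An *$r$-regressor model* is a function $f$ that depends, within each leaf, on at most $r$ predictors. These may vary from leaf to leaf, and the dependence need not be linear. The linear, quadratic and truncated fits of Kim *et al.* are all included, with $r\le2$. Writing $X_S=(X_j)_{j\in S}$, define
$$R(f)=E\{f(X)-g(X)\}^2,\qquad V(s)=\min_{|S|\le s}\operatorname{Var}\{g(X)\mid X_S\}.$$
These are the excess prediction errors of $f$ and of the best linear model with at most $s$ predictors.

Two special cases are easy. First, if no path of the tree involves more than $D$ split variables, then $V(r+D)\le R(f)$, because normal conditional variances do not depend on the values observed. But $D$ can be $K-1$. Second, if the predictors are independent, they must share the $\log K$ units of information carried by the leaf. Tan *et al.* (2022) turn this rate-distortion argument into lower bounds for piecewise constant trees. Their extension to dependent predictors requires a lower bound on the joint density, and so it deteriorates under collinearity.

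There is also work on approximating an intersection of half-spaces, under normal measure, by a few half-spaces (De *et al.*, 2024; see also Nadimpalli, 2026). There the error is additive, and the number of half-spaces grows rapidly with their distance from the origin. We know of no earlier answer to our question that is better than linear in $K$ and holds for all covariance matrices.

Our answer, for normal $X$ and linear $g$, is that
$$V(s)\le(1+\delta)R(f)\quad\text{whenever}\quad s\ge r+C\delta^{-13}L(\log L)^8,\qquad L=H+3. \tag{1}$$
Here $0<\delta\le1$, and $C$ denotes an absolute constant, whose value may change from line to line. The bound: (i) does not involve the dimension or the covariance matrix; (ii) controls relative error, however accurate the tree is; and (iii) has the right order, apart from the factor $(\log L)^8$.

Section 2 describes the procedure on which the proof rests. Section 3 gives two examples that mark the limits of (1). Section 4 develops the required facts about truncated normal distributions, Section 5 proves (1), and Section 6 concludes.

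## 2. A procedure for revealing the data

We imagine an observer who is told the leaf and its regressors, and is then told more. The observer can predict at least as well as the tree. We choose the extra information so that the leaf becomes nearly redundant, while the total is worth little more than a small subset of the predictors.

### 2.1. *Cells*

Let $\gamma$ be the standard normal distribution on $\mathbb R^n$. A *cell* is a set
$$B=\{x:\langle a_j,x\rangle\in I_j\text{ for all }j\}$$
with $\gamma(B)>0$, where the $a_j$ are linearly independent unit vectors and the $I_j$ are closed intervals, possibly unbounded. Let $P_S$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$. Let $\xi$ have distribution $\gamma$ conditioned on $B$, and define
$$Q=I-\operatorname{Cov}(\xi),\qquad \tau=\operatorname{tr}Q,\qquad \Psi=2\{h(\gamma)-h(\xi)\},$$
where $h$ is differential entropy. Thus $\tau$ and $\Psi$ measure the variance and the entropy removed by truncation.

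Now let $(X,Y)$ be a nonsingular normal vector. Suppose that the observer knows the leaf $t$ containing $X$, the values of some predictors, and some linear functions of $(X,Y)$ observed with independent normal errors. Each observation may be chosen in the light of the earlier ones. By Bayes' rule, the conditional law of $(X,Y)$ is $N(\mu,\Gamma)$ conditioned on $X\in t$, where $\mu$ and $\Gamma$ come from the usual normal updating formulas.

After an affine standardization of $N(\mu,\Gamma)$ on its support, this is the law of a vector $\xi$ in a cell. Each unrevealed predictor $X_j$ is an affine function of $\langle a_j,\xi\rangle$, and $Y$ is an affine function of $\langle\theta,\xi\rangle$ for a unit vector $\theta$. In particular, the observer's conditional variance of $Y$ is
$$\Gamma_{YY}(1-\theta^TQ\theta). \tag{2}$$

### 2.2. *The procedure*

Fix $0<\alpha<1/2$ and a positive integer $s_0$. Put
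$$\varepsilon=\frac{\alpha^2}{\log L},\qquad \eta=\frac{\varepsilon^4}{576},\qquad m=\Big\lceil\frac{\log L}{\varepsilon}\Big\rceil,\qquad w_i=(1+\varepsilon)^i .$$
Let $\Pi(S)=1/\operatorname{Var}(Y\mid X_S)$ under the original law, and put
$$\Pi^*=\max_{|S|\le r+2s_0}\Pi(S),\qquad J(S)=\min\{\Pi(S),\Pi^*\},\qquad \kappa_i=\Big(1+\frac1m\Big)^i\frac{\Pi^*}{s_0}.$$
The cell is updated after every observation. Ties are broken by a fixed ordering of the subsets.

*Step 1.* Reveal the leaf and the values of its regressors. Set the stage number to $i=0$.

*Step 2.* Among the sets that contain all the predictors revealed so far, let $S_i$ maximize $J(S)-\kappa_i|S|$. Reveal the rest of $X_{S_i}$.

*Step 3.* While some nonempty set $S$ of unrevealed predictors satisfies $\operatorname{tr}(P_SQ^2)\ge\eta|S|$, reveal $X_S$. Let $N_i$ be the total number of predictors revealed in this step.

*Step 4.* If $\tau>L/\alpha$, abandon the procedure. Otherwise, stop if $i=m$.

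*Step 5.* Let $P=I-\theta\theta^T$. Reveal $\varepsilon P\xi+\sqrt\varepsilon P\zeta$, where $\zeta$ is an independent standard normal vector. Increase $i$ by one and return to Step 2.

Step 5 leaves $\Gamma_{YY}$ unchanged, but it reduces the expected value of $\tau$ by a factor of nearly $1+\varepsilon$, provided that $\operatorname{tr}Q^2$ is small relative to $\tau$. Step 3 secures this proviso. The price is that a predictor revealed at stage $i$ is $w_i$ times as informative as it would have been without Step 5. We shall see that correspondingly few predictors are revealed at late stages. Step 2 guards against predictors that are informative only in combination.

The noisy observations are a form of the stochastic localization of Eldan (2013), in the interpretation of El Alaoui and Montanari (2022). Revealing coordinates to simplify a distribution is known as pinning (Raghavendra and Tan, 2012), and Chen and Eldan (2022) treat both operations in one framework. The particular features here are that the noisy observations avoid the direction of the response, and that the pinned predictors are supplied by Lemma 3 below.

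## 3. Two examples

### 3.1. *Order $\log K$ is necessary*

Let $q=\lfloor\log_2K\rfloor$, and let $g$ be the sum of $q+r$ independent standard normal predictors. Split each of the first $q$ predictors at zero, and use the other $r$ as regressors in every leaf. The resulting piecewise linear model has at most $K$ leaves and $R(f)=(1-2/\pi)q$, while $V(s)=q+r-s$ for $s\le q+r$. Hence $V(s)\le2R(f)$ requires
$$s\ge r+(4/\pi-1)q\ge r+q/4 .$$

### 3.2. *Normality cannot be relaxed to log-concavity*

In the normal case, (1) implies the same inequality for the total prediction errors. That inequality can fail badly for other distributions.

Let $d=K-1\ge2$. Let $U$ be uniform on $[0,1]$ and $Y=U/d$. Given $Y$, let the $X_j$ be independent and uniform on $[Y,1+Y]$. Then $(X,Y)$ is uniform on a parallelepiped.

Consider the piecewise constant tree that examines $X_1,X_2,\dots$ in turn and stops at the first value above one. It has $K$ leaves. Given $U$, the leaf in which no value exceeds one has probability $(1-U/d)^d$, whose derivative in $U$ is at most $-1/e$. The indicator of this leaf therefore has covariance at most $-\operatorname{Var}(U)/e$ with $U$, and its variance is at most $1/4$. So the tree explains a fraction at least $4\operatorname{Var}(U)/e^2=1/(3e^2)$ of the variance of $Y$.

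On the other hand, any $s$ given predictors all lie in $[1/d,1]$ with probability at least $1-s/d$. On this event their likelihood is constant in $Y$. Every function of them thus has a mean squared error of at least $(1-s/d)\operatorname{Var}Y$. To come within 2% of the error of the tree, one needs $s\ge(K-1)/40$.

## 4. Normal distributions restricted to a cell

We use the notation of Section 2.1. Write $b=E\xi$, $Z=\xi-b$ and $B_0=B-b$, and let $\|\cdot\|$ denote the Frobenius norm.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}\varphi(Z)\le E|\nabla\varphi(Z)|^2$ for locally Lipschitz $\varphi$. In particular, $0\preceq Q\preceq I$. From the form of the density,
$$\Psi=n-E|\xi|^2+2\log\{1/\gamma(B)\}. \tag{3}$$
Normal distributions maximize entropy for a given covariance, so $\Psi\ge-\log\det(I-Q)$. Together with (3), this gives
$$0\le\tau\le\Psi\le\tau+2\log\{1/\gamma(B)\}. \tag{4}$$

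Let the $k$th facet of $B_0$ have outward unit normal $n_k$ and distance $c_k$ from the origin. Let $\sigma_k$ be the integral of the density of $Z$ over this facet. For a Lipschitz vector field $v$, define
$$F(v)=E\operatorname{div}v(Z)-E\langle v(Z),Z\rangle .$$

**Lemma 1.**

(a) $F(v)^2\le\tau\,E\|\nabla v(Z)\|^2$.

(b) $\sum_{i,j,k}(EZ_iZ_jZ_k)^2\le4\tau$.

(c) $\sum_k\sigma_kc_k=\tau$. *If $v$ takes values in $B_0$ and $Ev(Z)=0$, then $F(v)\le\tau$.*

**Proof.** The bilinear form
$$\mathcal E(\varphi,\psi)=E\langle\nabla\varphi,\nabla\psi\rangle-\operatorname{Cov}(\varphi,\psi)$$
is nonnegative definite, and $\mathcal E(z_i,z_i)=Q_{ii}$. Hence
$$\mathcal E(z_i,\varphi)^2\le Q_{ii}E|\nabla\varphi|^2. \tag{5}$$
Since $F(v)=\sum_i\mathcal E(z_i,v_i)$, part (a) follows from the Cauchy–Schwarz inequality.

For (b), fix $i$ and take $\varphi(z)=z^TMz$ with $M_{jk}=EZ_iZ_jZ_k$. Then $\mathcal E(z_i,\varphi)=-\|M\|^2$ and $E|\nabla\varphi|^2\le4\|M\|^2$. So (5) gives $\|M\|^2\le4Q_{ii}$, and we sum over $i$.

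For (c), the divergence theorem shows that the outward flux of $v$ through the boundary of $B_0$, weighted by the density of $Z$, is $F(v)-\langle Ev(Z),b\rangle$. Taking $v(z)=z$ gives $\sum_k\sigma_kc_k=\tau$. If $v$ takes values in $B_0$, then $\langle v,n_k\rangle\le c_k$, so its flux is at most $\tau$. ■

We next find the effect of further observations. Let $P$ be an orthogonal projection and let $W_u=uP\xi+P\omega_u$, where $\omega$ is an independent standard Brownian motion. Step 5 reveals a copy of $W_\varepsilon$.

Given the path up to time $u$, the law of $\xi$ is reweighted by $\exp(\langle W_u,x\rangle-u|Px|^2/2)$. Multiplication by $(I+uP)^{1/2}$ and a translation turn this law into that of a new cell, whose characteristics we denote by $Q_u$, $\tau_u$ and $\Psi_u$.

**Lemma 2.**

(a) *For all $u\ge0$, we have $E\tau_u\le\tau$ and $\Psi-\tau\log(1+u)\le E\Psi_u\le\Psi$.*

(b) *If $P$ has rank $n-1$ and $\operatorname{tr}Q^2\le\varepsilon\tau$, then $(1+\varepsilon)E\tau_\varepsilon\le(1+5\varepsilon^2)\tau+\varepsilon$.*

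(c) *If $P_S\xi$ is observed exactly, the resulting cell satisfies $E\tau'\le\tau$ and $E\Psi'\le\Psi-\operatorname{tr}(P_SQ^2)$.*

**Proof.** Let $\Sigma_u$ be the conditional covariance of $\xi$, and let $\bar\xi$ denote $\xi$ minus its conditional mean. The covariance equation of stochastic localization (Eldan, 2013) is
$$d\Sigma_u=E\big[\bar\xi\bar\xi^T\bar\xi^TP\mid W_u\big]\,d\tilde\omega_u-\Sigma_uP\Sigma_u\,du .$$
Here $\tilde\omega$ is a standard Brownian motion, and the first term is the third-moment tensor contracted with $P\,d\tilde\omega_u$. Substituting $Q_u=I-(I+uP)^{1/2}\Sigma_u(I+uP)^{1/2}$ gives
$$dQ_u=-\frac{\tfrac12(PQ_u+Q_uP)-Q_uPQ_u}{1+u}\,du+d\mathcal M_u. \tag{6}$$
By Lemma 1(b), the quadratic variations of the entries of the martingale $\mathcal M$ grow at a total rate of at most $4\tau_u$. Taking traces,
$$\frac{d}{du}E\tau_u=-\frac{E\operatorname{tr}\{P(Q_u-Q_u^2)\}}{1+u}\le0. \tag{7}$$

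By definition, $E\Psi_u-\Psi$ is twice the mutual information of $\xi$ and $W_u$, minus $(\operatorname{rank}P)\log(1+u)$. The mutual information has derivative $\frac12E\operatorname{tr}(P\Sigma_u)$ (Guo *et al.*, 2005). Therefore
$$\frac{d}{du}E\Psi_u=-\frac{E\operatorname{tr}(PQ_u)}{1+u},$$
and (a) follows.

For (b), the inner product of $Q_u$ with the drift in (6) is
$$-\frac{\operatorname{tr}\{P(Q_u^2-Q_u^3)\}}{1+u}\le0.$$
Itô's formula gives $E\operatorname{tr}Q_u^2\le\operatorname{tr}Q^2+4u\tau\le5\varepsilon\tau$ for $u\le\varepsilon$. Also $\operatorname{tr}(PQ_u)\ge\tau_u-1$. Hence (7) implies that $(1+u)E\tau_u$ has derivative at most $1+5\varepsilon\tau$. Integration over $[0,\varepsilon]$ gives (b).

For (c), take $P=P_S$. Then
$$n-|S|-E\operatorname{tr}\{(I-P)\Sigma_u\}=E\operatorname{tr}\{(I-P)Q_u\}\le\tau .$$
As $u\to\infty$, the left side tends to $E\tau'$ by martingale convergence. Finally, let $Q_S$ be the compression of $Q$ to the range of $P_S$. The chain rule for entropy and the maximum entropy bound give
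$$\Psi-E\Psi'\ge-\log\det(I-Q_S)\ge\operatorname{tr}(P_SQ)\ge\operatorname{tr}(P_SQ^2).\qquad■$$

The next lemma is the main step. Truncation may reduce the variance in directions that are far from every individual $a_j$. Nevertheless, if large eigenvalues account for a fair share of $\tau$, some set of predictors detects them at a fixed rate per predictor.

We find that set among the constraints that are active when a random point is projected onto the cell. Active sets of random projections are used in discrepancy theory by Rothvoss (2017), and are counted through a divergence by Meyer and Woodroofe (2000).

**Lemma 3.** *If $\tau>0$ and $\operatorname{tr}Q^2\ge\varepsilon\tau$, there is a nonempty set $S$ with $\operatorname{tr}(P_SQ^2)\ge\varepsilon^4|S|/576$.*

**Proof.** Increasing $\varepsilon$ if necessary, assume that $\operatorname{tr}Q^2=\varepsilon\tau$, so that $\varepsilon\le1$. Put
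$$\lambda=\varepsilon/12,\qquad \Lambda=2/\varepsilon,\qquad M=\lambda I+\Lambda Q .$$
Let $v(z)$ be the point of $B_0$ nearest to $Mz+y$, where $y$ is a constant vector, and let $\nu(z)=Mz+y-v(z)$.

We can choose $y$ so that $Ev(Z)=0$. Indeed, the nearest-point map is the gradient of the convex function
$$\phi(x)=\max_{z\in B_0}\{\langle x,z\rangle-|z|^2/2\}.$$
This function grows at least linearly, because the origin is interior to $B_0$. So $E\phi(MZ+y)$ has a minimizer $y$. For this choice, $Ev(Z)=0$ and $E\nu(Z)=y$.

Let $S$ be the random set of constraints that are active at $v(Z)$. Since $M$ is invertible, $MZ+y$ has a density, and $\nabla\nu(Z)=P_SM$ almost surely. Write
$$\bar s=E|S|,\qquad \bar q=E\operatorname{tr}(P_SQ^2),\qquad \rho=2\lambda^2\bar s+2\Lambda^2\bar q .$$
Then $E\|\nabla\nu\|^2\le\rho$.

The field $z\mapsto Mz+y$ has $F$-value $\operatorname{tr}(MQ)\ge2\tau$, whereas $F(v)\le\tau$ by Lemma 1(c). Combining this with Lemma 1(a) gives $\tau\le F(\nu)\le\sqrt{\tau\rho}$. Consequently,
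$$0<\tau\le\rho,\qquad F(\nu)\le\rho. \tag{8}$$

Next, $\nu$ is an outward normal to $B_0$ at $v$, and $Z\in B_0$. Thus $\langle\nu,Z\rangle\le\langle\nu,v\rangle$. Substituting $v=MZ+y-\nu$ and using $E\nu=y$ and $EZ=0$, we obtain
$$\begin{aligned}(1-\lambda)E\langle\nu,Z\rangle&\le\Lambda E\langle\nu-y,QZ\rangle-E|\nu-y|^2\\&\le\frac{\Lambda^2}{4}E|QZ|^2\le\frac{\Lambda^2}{4}\operatorname{tr}Q^2=\frac{\tau}{\varepsilon}.\end{aligned}$$
Since $\operatorname{div}\nu=\operatorname{tr}(P_SM)\ge\lambda|S|$, it follows from (8) that
$$\lambda\bar s\le F(\nu)+E\langle\nu,Z\rangle\le\rho+2\tau/\varepsilon\le3\rho/\varepsilon. \tag{9}$$

By (9) and the choice of $\lambda$, we have $2\lambda^2\bar s\le\rho/2$. Hence $\rho\le4\Lambda^2\bar q=16\bar q/\varepsilon^2$, and in particular $\bar q>0$. Using (9) again,
$$\bar s\le36\rho/\varepsilon^2\le576\,\bar q/\varepsilon^4.$$
Some nonempty realization of $S$ therefore has the stated property. ■

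The last lemma reverses the inequality $\tau\le\Psi$, up to a logarithm, for cells that are not thin in any predictor.

**Lemma 4.** *If $\operatorname{Var}\langle a_j,\xi\rangle\ge1/2$ for all $j$, then $\Psi\le C(1+\tau)\log(e+\tau)$.*

**Proof.** The variable $c_k-\langle n_k,Z\rangle$ is nonnegative and has a log-concave density (Prékopa, 1973). Its standard deviation is therefore at most its mean $c_k$ (Barlow and Proschan, 1975). So $c_k\ge1/\sqrt2$, and Lemma 1(c) gives
$$A:=\sum_k\sigma_k\le\sqrt2\,\tau.$$

The Gaussian surface area of $B$ is $A\gamma(B)$. Let $\Phi$ be the standard normal distribution function. If $\gamma(B)=\Phi(-z)$ with $z>0$, the Gaussian isoperimetric inequality (Borell, 1975) gives $A\Phi(-z)\ge\Phi'(z)\ge z\Phi(-z)$, so that $z\le A$. In all cases, then,
$$\beta:=1+\log\{1/\gamma(B)\}\le C(1+\tau)^2 .$$

Observe $W_u$ with $P=I$, and let $p$ be the standard normal measure of the new cell. The law of $W_u$ has density $p/\gamma(B)$ with respect to its law for an untruncated $\xi$. It follows that
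$$E(1/p)\le\frac1{\gamma(B)},\qquad E(1-p)=\frac{\Pr(\xi_1\in B,\ \xi_2\notin B)}{\gamma(B)},$$
where $\xi_1$ and $\xi_2$ are standard normal vectors with cross-covariance $\{u/(1+u)\}I$. By an inequality of Ledoux (1994), the probability in the numerator is at most $(2\pi)^{-1/2}\arccos\{u/(1+u)\}$ times the Gaussian surface area of $B$. Hence $E(1-p)\le CA/\sqrt u$.

For $0<p\le1$,
$$\log(1/p)\le2\beta(1-p)+e^{-\beta}/p .$$
This follows from convexity when $p\ge e^{-\beta}$, and from $\log x\le x$ otherwise. With $u=(1+\tau)^6$, we obtain $E\log(1/p)\le C$. Lemma 2(a) and (4) now give
$$\Psi\le\tau\log(1+u)+E\Psi_u\le\tau\log(1+u)+\tau+C.\qquad■$$

## 5. Prediction accuracy of subset models

**Theorem 1.** *Let $X$ be normal, with any dimension and covariance matrix, and let $g$ be linear. Let $f$ be an $r$-regressor model on a finite partition into hyper-rectangles with entropy $H$, and put $L=H+3$. There is an absolute constant $C$ such that, for $0<\delta\le1$ and every integer*
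$$s\ge r+C\delta^{-13}L(\log L)^8,$$
*we have $V(s)\le(1+\delta)R(f)$.*

**Proof.** We first take a nonsingular normal vector $(X,Y)$ and apply the procedure of Section 2.2. The aim is to show that
$$E\{Y-f(X)\}^2\ge(1-C\alpha)/\Pi^* \tag{10}$$
for a suitable $s_0$. The choice of parameters ensures that
$$e^{-1}L\le w_m\le eL,\qquad m\varepsilon^2\le1.$$

*Decay of $\tau$.* When only the leaf is known, averaging (3) over the leaves gives $E\Psi=2H$, and so $E\tau\le2H$. From then on, both quantities are nonnegative supermartingales, by Lemma 2. The maximal inequality shows that the procedure is abandoned with probability at most $2\alpha$.

Let $\tau^{(i)}$ and $\Psi^{(i)}$ be the values at the end of Step 3 in stage $i$. Set both to zero if the procedure is abandoned at or before that stage, and set $N_i=0$ for stages that are not reached.

At the end of Step 3, Lemma 3 implies that
$$\operatorname{tr}Q^2\le\varepsilon\tau. \tag{11}$$
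Parts (b) and (c) of Lemma 2 therefore give
$$w_{i+1}E\tau^{(i+1)}\le(1+5\varepsilon^2)w_iE\tau^{(i)}+\varepsilon w_i .$$
Since $\sum_{i<m}\varepsilon w_i=w_m-1$, we conclude that
$$E\tau^{(i)}\le e^5(2H+w_m)/w_i\le CL/w_i,\qquad 0\le i\le m. \tag{12}$$

*Number of revealed predictors.* At the end of Step 3, every unrevealed predictor satisfies $|Qa_j|^2<\eta$. Thus $\operatorname{Var}\langle a_j,\xi\rangle\ge1/2$, and Lemma 4 applies. Since $\tau^{(i)}\le L/\alpha$, it follows from (12) that
$$u_i:=E\Psi^{(i)}\le\frac{CL\log L}{\alpha w_i}.$$

Put $u_{-1}=2H$. By Lemma 2(c), each set revealed in Step 3 lowers the conditional expectation of $\Psi$ by at least $\eta$ per predictor. No other step raises it. Hence $\eta EN_i\le u_{i-1}-u_i$. Summation by parts yields
$$\eta\sum_{i=0}^mw_iEN_i\le u_{-1}+\varepsilon\sum_{i<m}w_iu_i\le C\alpha^{-1}L(\log L)^2 .$$
Define
$$G=(m+1)\sum_{i=0}^mw_iN_i.$$
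Substituting the values of $m$ and $\eta$ gives $EG\le C\alpha^{-11}L(\log L)^8$, whatever the value of $s_0$. We now choose
$$s_0=\lceil C\alpha^{-13}L(\log L)^8\rceil,$$
so that $\Pr(G>\alpha s_0)\le\alpha$. Let $\Omega$ be the event that the procedure is not abandoned and $G\le\alpha s_0$. Then $\Pr(\Omega)\ge1-3\alpha$.

*Precision gained about $Y$.* Suppose that the set $S$ has been revealed and the procedure is in stage $i$. Under $N(\mu,\Gamma)$, the slopes in the regression of the unrevealed predictors on $Y$ are the same as under the original law given $X_S$. The residual covariance matrix is the original one divided by $w_i$.

Both facts follow by induction. Conditioning on a predictor preserves them. Step 5 divides the residual covariance by $1+\varepsilon$ and changes neither the slopes nor $\Gamma_{YY}$, because the residuals are linear functions of the standardized coordinates orthogonal to $\theta$.

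Revealing $X_j$ adds its squared slope, divided by its residual variance, to $1/\Gamma_{YY}$. This increment is therefore
$$w_i\{\Pi(S\cup\{j\})-\Pi(S)\}. \tag{13}$$

We now work on $\Omega$. Let $S_{m+1}$ be the final set of revealed predictors. Let $e_i$ be the number revealed in Step 2 of stage $i+1$, with $e_m=0$. The maximality of $S_0$ gives
$$|S_0|\le r+\Pi^*/\kappa_0=r+s_0.$$
The maximality of $S_i$ and $S_{i+1}$, together with the monotonicity of $J$, gives
$$\kappa_{i+1}e_i\le J(S_{i+1})-J(S_i)\le\kappa_i(N_i+e_i).$$
Since $\kappa_{i+1}=(1+1/m)\kappa_i$, this forces $e_i\le mN_i$. As $\kappa_i\le e\Pi^*/s_0$ for $i\le m$, we obtain
$$|S_{i+1}\setminus S_i|\le(m+1)N_i,\qquad J(S_{i+1})-J(S_i)\le\frac{e\Pi^*}{s_0}(m+1)N_i .$$

In particular, $|S_{m+1}|\le r+s_0+G\le r+2s_0$, so that $J=\Pi$ on every subset of $S_{m+1}$. The predictors in $S_{i+1}\setminus S_i$ are revealed in stages $i$ and $i+1$, whose weights are at most $2w_i$. By (13), the final value of $\Gamma_{YY}$ satisfies
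$$\frac1{\Gamma_{YY}}\le\Pi(S_0)+\frac{2e\Pi^*G}{s_0}\le(1+6\alpha)\Pi^*\quad\text{on }\Omega. \tag{14}$$

*Comparison with the tree.* At the end of the procedure, (11) gives $\theta^TQ\theta\le(\varepsilon\tau^{(m)})^{1/2}$ on $\Omega$. By (12), the expectation of the right side is at most $C\alpha$.

The value $f(X)$ has been known to the observer since Step 1. Its mean squared error is thus at least the expected final conditional variance of $Y$. From (2) and (14),
$$E\{Y-f(X)\}^2\ge\frac{\Pr(\Omega)-C\alpha}{(1+6\alpha)\Pi^*},$$
which proves (10). Taking $\alpha$ to be a small absolute multiple of $\delta$, we find that
$$\min_{|S|\le r+2s_0}\operatorname{Var}(Y\mid X_S)\le(1+\delta)E\{Y-f(X)\}^2. \tag{15}$$

*Removal of nonsingularity.* Now let $X$ and $g$ be as in the theorem. Discard any constant predictors, so that the boundaries of the leaves have probability zero. We may assume that $R(f)$ is finite. By approximation in $L^2$, we may also assume that $f$ is given in each leaf by a bounded continuous function of its regressors.

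Add independent $N(0,\upsilon)$ errors to the coordinates of $(X,g(X))$, and apply (15) to the resulting nonsingular vector. The left side is at least $V(r+2s_0)$. As $\upsilon\to0$, the right side tends to $(1+\delta)R(f)$ and the entropy of the partition tends to $H$. Enlarging $C$ completes the proof. ■

The theorem can also be read as a lower bound on the number of graphs.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $f$ has $K$ leaves and that $R(f)<V(r+s)/2$ for some $s\ge3$. Then, for an absolute constant $c>0$,*
$$\log K\ge\frac{cs}{(\log s)^8}-3.$$

**Proof.** Theorem 1 with $\delta=1$ gives $s<CL(\log L)^8$. Either $L>s$, or $\log L\le\log s$. In both cases $L\ge cs/(\log s)^8$, and $L\le\log K+3$. ■

Theorem 1 holds for every $f$, so it applies conditionally to a tree grown from data by any algorithm. It also covers splits on linear combinations of at most $k$ predictors. We append these combinations to $X$, which is permitted because the covariance matrix may be singular, and multiply the resulting subset size by $k$.

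## 6. Conclusions

We asked how many terms of a linear model are needed to match a visualizable tree. For normal predictors and a linear regression function, the worst-case answer for a two-regressor tree with $K$ leaves is $(\log K)^{1+o(1)}$, for any fixed relative tolerance $0<\delta\le1$. Neither collinearity nor a deep and unbalanced tree changes this exponent. A tree that decisively beats the best $s$-term equation must have nearly exponentially many leaves. Where small trees do much better than all short equations, the explanation must lie in nonlinearity, non-normality, or the difficulty of finding and estimating the right equation.

The result has limits. It concerns the best subset with its population coefficients, and says nothing about whether stepwise selection will find that subset. The constants are too large to give numerical guidance for small trees. Finally, a factor of $(\log\log K)^8$ separates Theorem 1 from the lower bound in Section 3.1. We believe that this factor can be removed, but have not proved it.
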